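\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{notation}{Notation}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\wt}{\operatorname{wt}_R}
\newcommand{\Rsupp}{\operatorname{Rsupp}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\qb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

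\title{Counting the minimal subcodes of a linear rank-metric code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the subcodes with minimal rank support of an arbitrary $\FF_{q^m}$-linear code of length $n$. In each dimension, we determine their largest weight exactly and their number up to an absolute constant factor, for all $q$, $m$ and $n$. The answer involves only one matrix rank for each intermediate field. We deduce that, if $m\geq n$ is prime and the code is nondegenerate, every entry of weight less than $n$ in its generalized rank weight distribution is at least $1/21$ of the same entry for an MRD code. We then characterize the codes whose minimal subcodes of a given dimension all have the same weight. As a consequence, an $\FF_{q^m}$-linear code satisfying the rank-metric Assmus--Mattson condition with strength $t\geq2$ is MRD. In contrast, every $q$-Steiner system comes from an $\FF_q$-linear matrix code satisfying this condition.
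\end{abstract}

\tableofcontents

\section{Introduction}

A nonzero subcode of a linear code is \emph{minimal} if no other subcode of the same dimension is supported inside its support. In dimension one, these are the lines spanned by the minimal codewords. The smallest weight of a minimal subcode of dimension $r$ is the $r$-th generalized weight. It is natural to ask also for the largest weight of such a subcode, and for the number of these subcodes.

For the Hamming metric, the answers depend delicately on the code. Up to scalars, an $[n,k]$ MDS code has $\binom{n}{k-1}$ minimal codewords, while a direct sum of $k$ repetition codes has only $k$; see \cite{CKKW} for general bounds. The largest weight of a minimal codeword in the cycle code of a graph is the length of a longest cycle, so it is NP-hard to compute.

For the rank metric, minimal codewords were studied by Alfarano, Borello, Neri and Ravagnani \cite{ABNR}. Minimal supports of subcodes are described in polymatroidal terms in \cite{IKS}. In \cite{Molina}, Molina proved MacWilliams identities for the numbers $A^r_w(\Cc)$ of subcodes of dimension $r$ and weight $w$ in an $\FF_{q^m}$-linear code $\Cc$, and computed these numbers for maximum rank distance (MRD) codes; see also \cite{GLJ}. His method rests on the shortened subcodes $\Cc(U)$, and the nonzero ones are exactly the minimal subcodes. In an MRD code they are governed by the parameters alone. Our starting point is to ask how much of this rigidity remains for an arbitrary code.

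The closest earlier results are stated in the language of linear sets. Minimal subcodes of codimension $j$ correspond to $j$-dimensional subspaces spanned by points of the linear set of the code, so the case $j=1$ concerns the points themselves. Their number was bounded by De Beule and Van de Voorde \cite{DV} and by Adriaensen and Santonastaso \cite{AS}. For $q\geq m$, Csajb\'ok, Marino and Pepe \cite{CMP} showed that a subfield is responsible whenever no point has weight one. De Beule, Demuys, Polverino and Zullo \cite{DDPZ} made this quantitative and treated linear sets whose points all have the same weight, again for $q\geq m$. Some of these results hold for every $q$ when $m$ divides $n$. For $j\geq 2$, \cite[Theorem 1.6]{AS} provides minimal subcodes of weight $n-j$ in a range of codimensions, when $m$ is prime and $q\geq m$. Table~\ref{table} gathers what we know of the literature.

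\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c||c|}
\hline
Minimal subcodes & Codimension $1$ & Codimension $j\geq2$ & This paper\\
\hline
Number & \cite{DV,AS} & -- & Theorem \ref{main}\\
\hline
Largest weight & \cite{CMP,DDPZ}, $q\geq m$ & in part \cite{AS}, $m\leq q$ prime & Theorem \ref{main}\\
\hline
Constant weight & \cite{DDPZ}, $q\geq m$ & -- & Theorem \ref{constant}\\
\hline
\end{tabular}
\caption{Results on the minimal subcodes of a general $\FF_{q^m}$-linear code}
\label{table}
\end{table}

We treat every codimension, with no assumption on $q$, $m$ or $n$. Let $\Cc$ be an $[n,k]$ code over $\FF_{q^m}$. For $e\mid m$, let $n_e$ be the dimension over $\FF_{q^e}$ of the span of the columns of a generator matrix. For $1\leq j<k$, put
\[
\mu_j=\min_{e\mid m}\ e\,(n_e-j).
\]
Our main result, Theorem \ref{main}, says that the largest weight of a minimal subcode of codimension $j$ is exactly $\mu_j$, and that
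\[
\frac13\,q^{\,j\mu_j}\ <\ \#\{\text{minimal subcodes of codimension } j\}\ <\ \frac72\,q^{\,j\mu_j}.
\]
The lower bound already holds for the minimal subcodes of weight $\mu_j$. So Gaussian elimination finds the largest weight of a minimal codeword of any code, and estimates the number of minimal codewords within an absolute factor. Finding the smallest weight, on the other hand, is NP-hard \cite{GJV}.

The proof combines Rado's theorem on independent transversals \cite{Rado} with two further steps. The first is a submodularity argument for sums of Galois conjugates of the code. It is modelled on the Dilworth truncation \cite{Lovasz} and on linear analogues of Kneser's theorem \cite{HLX}; such sums were used as code invariants in \cite{NPH}. The second counts the linear factors of a determinant of Moore type, in the spirit of the polynomial arguments of \cite{SV,DV}.

Section \ref{S2} fixes the definitions, and Section \ref{S3} proves the main theorem. In Section \ref{S4} we show that, for prime $m\geq n$, the MRD distribution of \cite{Molina} bounds that of every nondegenerate code from below, up to a factor $21$, in all weights $w<n$. Section \ref{S5} characterizes the codes whose minimal subcodes of one codimension have constant weight. It follows that the $q$-matroid of a $q$-Steiner system of strength at least two is never representable. In Section \ref{S6} we list all the $\FF_{q^m}$-linear codes to which the Assmus--Mattson theorem of Byrne and Ravagnani \cite{BR} applies, and we show that matrix codes behave differently.

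\section{Definitions}\label{S2}

We write $\KK=\FF_q$ and $\LL=\FF_{q^m}$. An $[n,k]$ \emph{code} is an $\LL$-subspace $\Cc\subset\LL^n$ of dimension $k\geq1$. We do not assume $m\geq n$ unless we say so. The map $\sigma$ raises every coordinate of a vector to the power $q$.

\subsection{Supports and weights}

The \emph{rank support} $\Rsupp(c)\subset\KK^n$ of $c\in\LL^n$ is the row space of the $m\times n$ matrix obtained by expanding the coordinates of $c$ in a $\KK$-basis of $\LL$. The support of a subcode $\Dc$ is the sum of the supports of its words, and the \emph{weight} $\wt$ is the dimension of the support. Equivalently,
\begin{equation}\label{support}
\Rsupp(\Dc)^\perp=\{u\in\KK^n\mid \langle c,u\rangle=0\text{ for all }c\in\Dc\}.
\end{equation}
The code is \emph{nondegenerate} if $\wt(\Cc)=n$. As in \cite{Molina}, $A_w^r(\Cc)$ is the number of subcodes of dimension $r$ and weight $w$, and for a subspace $U\subset\KK^n$ we set
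\[
\Cc(U)=\{c\in\Cc\mid \Rsupp(c)\subset U^\perp\}=\{c\in\Cc\mid\langle c,u\rangle=0\text{ for all }u\in U\}.
\]

We use the following facts from \cite{Delsarte,Gabidulin}. A code with minimum distance $d$ satisfies $d\leq n-k+1$ and
\begin{equation}\label{singleton}
km\leq\max(m,n)\,(\min(m,n)-d+1).
\end{equation}
It is \emph{MRD} if equality holds in \eqref{singleton}. For $n\leq m$ this means $d=n-k+1$, and such codes exist for all $k\leq n$. The dual of an MRD code with $k<n$ is MRD.

\subsection{Minimal subcodes}

\begin{definition}
A nonzero subcode $\Dc\subset\Cc$ is \emph{minimal} if it is the only subcode of its dimension whose support lies in $\Rsupp(\Dc)$. We denote by $N_j(\Cc)$ the number of minimal subcodes of codimension $j$ in $\Cc$, and by $N_{j,w}(\Cc)$ the number of those with weight $w$.
\end{definition}

Thus $N_{k-1}(\Cc)$ counts the minimal codewords up to scalars.

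\begin{notation}
Fix a generator matrix $G$ of $\Cc$, and let $S\subset\LL^k$ be the $\KK$-span of its columns. An $\LL$-subspace $P\subset\LL^k$ is \emph{spanned} if it is generated over $\LL$ by $S\cap P$. We put
\[
\Dc_P=\{xG\mid x\in P^\perp\}.
\]
\end{notation}

The map $P\mapsto\Dc_P$ is a bijection from the subspaces of dimension $j$ onto the subcodes of codimension $j$. Since $S$ generates $\LL^k$, a spanned subspace lies in spanned subspaces of every larger dimension up to $k$.

\begin{lemma}\label{dictionary}
Let $P$ be a proper $\LL$-subspace of $\LL^k$.
\begin{enumerate}
\item We have $\wt(\Dc_P)=\dim_\KK S/(S\cap P)=\dim_\KK (S+P)/P$.
\item The subcode $\Dc_P$ is minimal if and only if $P$ is spanned, if and only if $\Dc_P=\Cc(U)$ for some $U\subset\KK^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{support}, $\Rsupp(\Dc_P)^\perp=\{u\in\KK^n\mid Gu\in P\}$, which gives the first item. Next, $\Cc(U)=\Dc_{P'}$ where $P'$ is the $\LL$-span of $GU$. This gives the last equivalence. It also shows that the words supported in $\Rsupp(\Dc_P)$ form the subcode $\Dc_{P''}\supset\Dc_P$, where $P''$ is the $\LL$-span of $S\cap P$. As $\Dc_P\neq0$, it is minimal exactly when $\Dc_{P''}=\Dc_P$.
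\end{proof}

The spaces $\{u\in\KK^n\mid Gu\in P\}$, with $P$ spanned of dimension $j$, are the flats of rank $j$ of the $q$-matroid represented by $G$. So $N_j(\Cc)$ is also the number of these flats.

\subsection{Intermediate fields}

\begin{definition}
For $e\mid m$, let $S_e$ be the $\FF_{q^e}$-span of $S$, and let $n_e=\dim_{\FF_{q^e}}S_e$. For $1\leq j<k$, we set
\[
\mu_j(\Cc)=\min_{e\mid m}\ e\,(n_e-j).
\]
\end{definition}

We have $n_1=\wt(\Cc)$ and $n_e\geq n_m=k$. Hence $1\leq\mu_j(\Cc)\leq n-j$.

\begin{lemma}\label{galois}
For $e\mid m$, we have $n_e=\dim_\LL\sum_{i\in\ZZ}\sigma^{ei}(\Cc)$.
\end{lemma}

\begin{proof}
The orthogonal of this sum is the largest $\sigma^e$-stable subspace of $\Cc^\perp$. By Galois descent, its dimension over $\LL$ equals the dimension over $\FF_{q^e}$ of $\Cc^\perp\cap\FF_{q^e}^n$. The latter space is the kernel of the surjection $\FF_{q^e}^n\to S_e$, $u\mapsto Gu$, so it has dimension $n-n_e$.
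\end{proof}

Suppose that $\Cc$ is nondegenerate and $S=S_e$. A matrix whose columns form an $\FF_{q^e}$-basis of $S$ generates an $[n/e,k]$ code for the extension $\LL/\FF_{q^e}$, that is, with ranks measured over $\FF_{q^e}$. Following \cite{DDPZ}, we call $\Cc$ an \emph{expansion} of this code. We allow $e=1$. By Lemma \ref{dictionary}, expansion multiplies all weights by $e$.

\subsection{Gaussian binomial coefficients}

We denote by $\qb{a}{b}_q$ the number of $b$-dimensional subspaces of $\FF_q^a$, and we put $[a]=(q^a-1)/(q-1)$. For $\mu\geq1$ and $j\geq0$, let
\[
\Pi_j(\mu)=\prod_{i=1}^{j}\left(q^\mu-\frac{q^{\mu-1}-q}{q^i-1}\right).
\]

\begin{lemma}\label{constants}
For every prime power $q$, we have $\qb{\mu+j}{j}_q<\frac72q^{j\mu}$ and $\Pi_j(\mu)>\frac13q^{j\mu}$.
\end{lemma}

\begin{proof}
We have $\qb{\mu+j}{j}_q\leq q^{j\mu}\prod_{i\geq1}(1-q^{-i})^{-1}$, and $\prod_{i\geq1}(1-2^{-i})=0.2887\ldots>2/7$. Next, $2^i-1\geq7\cdot2^{i-3}$ for $i\geq3$, so
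\[
q^{-j\mu}\,\Pi_j(\mu)\geq\prod_{i\geq1}\left(1-\frac1{q(q^i-1)}\right)\geq\frac12\cdot\frac56\cdot\Bigl(1-\sum_{i\geq3}\frac{1}{14\cdot2^{i-3}}\Bigr)=\frac5{14}.\qedhere
\]
\end{proof}

\section{The number and the largest weight of the minimal subcodes}\label{S3}

Each intermediate field gives an upper bound on both quantities.

\begin{proposition}\label{upper}
Let $\Cc$ be an $[n,k]$ code, $1\leq j<k$ and $e\mid m$. Every minimal subcode of codimension $j$ has weight at most $e(n_e-j)$, and $N_j(\Cc)\leq\qb{n_e}{j}_{q^e}$.
\end{proposition}

\begin{proof}
Let $P$ be spanned of dimension $j$. An $\LL$-basis of $P$ taken in $S$ generates a $j$-dimensional $\FF_{q^e}$-subspace of $S_e\cap P$. This subspace determines $P$, which gives the bound on $N_j(\Cc)$. Moreover,
\begin{equation}\label{chain}
\wt(\Dc_P)=\dim_\KK(S+P)/P\leq\dim_\KK(S_e+P)/P=e\bigl(n_e-\dim_{\FF_{q^e}}(S_e\cap P)\bigr)\leq e(n_e-j).
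\end{equation}
\end{proof}

We will show that there is no other obstruction. The first step turns the bounds given by the subfields into bounds for sums of conjugates of $\Cc$.

\begin{notation}
For a finite nonempty set $I\subset\ZZ$, we put $\Cc_I=\sum_{i\in I}\sigma^i(\Cc)$.
\end{notation}

\begin{lemma}\label{kneser}
Let $1\leq j<k$ and $\mu=\mu_j(\Cc)$. For every nonempty $I\subset\{0,\dots,\mu-1\}$, we have $\dim_\LL\Cc_I\geq\#I+j$.
\end{lemma}

\begin{proof}
Set $g(I)=\dim\Cc_I-\#I-j$. This function is invariant under translation. Since $\Cc_{I\cap J}\subset\Cc_I\cap\Cc_J$, it satisfies
\begin{equation}\label{submodular}
g(I\cup J)\leq g(I)+g(J)-g(I\cap J)\qquad\text{whenever }I\cap J\neq\emptyset.
\end{equation}
Suppose the lemma fails, and take $I\subset\{0,\dots,\mu-1\}$ nonempty and minimal for inclusion with $g(I)<0$. On singletons $g$ equals $k-1-j\geq0$, so $\#I\geq2$. After a translation, $\min I=0$. Let $d$ be the greatest common divisor of the elements of $I$, and write $\max I=d\ell$. Then $d\ell<\mu$.

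Put $I_a=I+ad$. For $t\geq0$, consider the hypergraph whose edges are $I_0,\dots,I_{t-1}$ and whose vertex set is their union. Let $\mathcal X_t$ be the family of the vertex sets of its connected components. We claim that
\begin{equation}\label{potential}
\sum_{X\in\mathcal X_t}g(X)\leq-t.
\end{equation}
This is clear for $t=0$. To pass from $t$ to $t+1$, let $X_1,\dots,X_p$ be the members of $\mathcal X_t$ that meet $I_t$, possibly with $p=0$. No $X_b$ contains $\max I_t$. So $X_b\cap I_t$ is a nonempty proper subset of $I_t$, and $g(X_b\cap I_t)\geq0$ by minimality of $I$. The $X_b$ are pairwise disjoint, so $p$ applications of \eqref{submodular} give
\[
g(I_t\cup X_1\cup\dots\cup X_p)\leq-1+g(X_1)+\dots+g(X_p).
\]
The other components do not change, and \eqref{potential} follows.

The union of $I_0,\dots,I_{t-1}$ has at most $t+\ell$ elements. Hence \eqref{potential} gives $\sum_{X\in\mathcal X_t}(\dim\Cc_X-j)\leq\ell$. All the terms are positive, so $\dim\Cc_X-j\leq\ell$ for every $t$ and every $X\in\mathcal X_t$.

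The set $I$ contains $0$ and generates $d\ZZ$, so the hypergraph on $d\ZZ$ with edges $I_a$, $a\in\ZZ$, is connected. Therefore some finite connected family of these edges covers $m$ consecutive multiples of $d$. After a translation, this family lies in one component $X\in\mathcal X_t$, for some $t$. The image of $X$ in $\ZZ/m\ZZ$ is the subgroup generated by $e=\gcd(d,m)$. By Lemma \ref{galois}, $\dim\Cc_X=n_e$. We obtain $\mu\leq e(n_e-j)\leq d\ell<\mu$, a contradiction.
\end{proof}

Lemma \ref{kneser} will provide the following configuration in a punctured code.

\begin{definition}
Let $j\geq0$ and $\mu\geq1$. A \emph{$(j,\mu)$-frame} of a code $\Cc\subset\LL^{\mu+j}$ is a family of codewords $a_0,\dots,a_j,x_1,\dots,x_{\mu-1}$ such that
\[
a_0,\ \dots,\ a_j,\ \sigma(x_1),\ \sigma^2(x_2),\ \dots,\ \sigma^{\mu-1}(x_{\mu-1})
\]
is a basis of $\LL^{\mu+j}$.
\end{definition}

Changes of coordinates over $\KK$ commute with $\sigma$, so they preserve frames. A code with a frame is nondegenerate, because a vector of $\KK^{\mu+j}$ orthogonal to $\Cc$ is orthogonal to every $\sigma^i(\Cc)$. Given a line $\KK u\subset\KK^{\mu+j}$, we may choose coordinates in which $u$ is the last basis vector. Deleting the last coordinate, we then regard $\Cc(\KK u)$ as a code of length $\mu+j-1$.

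The second step shows that a frame survives many of these shortenings, even for $q=2$.

\begin{lemma}\label{shortening}
Let $j\geq1$, and let $\Cc\subset\LL^{\mu+j}$ have a $(j,\mu)$-frame. Then $\Cc(\KK u)$ has a $(j-1,\mu)$-frame for all but at most $(q+1)[\mu-1]$ lines $\KK u\subset\KK^{\mu+j}$.
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_k$ be a basis of $\Cc$. Put $c=\sum_l z_lg_l$, where the $z_l$ are indeterminates. Let $c^{(i)}=\sum_l z_l^{q^i}\sigma^i(g_l)$ be the vector of the $q^i$-th powers of the coordinates of $c$. With the $a_0,\dots,a_j$ of the frame, consider the determinant with the following rows:
\[
\Delta=\det\bigl(a_0,\dots,a_j,c^{(1)},\dots,c^{(\mu-1)}\bigr)\in\LL[z_1,\dots,z_k].
\]
It is homogeneous of degree $q+\dots+q^{\mu-1}=q[\mu-1]$. A change of basis of $\Cc$ amounts to a linear change of the $z_l$, and a change of coordinates over $\KK$ multiplies $\Delta$ by a nonzero constant. By multilinearity,
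\begin{equation}\label{expansion}
\Delta=\sum_{l_1,\dots,l_{\mu-1}}\det\bigl(a_0,\dots,a_j,\sigma(g_{l_1}),\dots,\sigma^{\mu-1}(g_{l_{\mu-1}})\bigr)\,z_{l_1}^{q}z_{l_2}^{q^2}\cdots z_{l_{\mu-1}}^{q^{\mu-1}}.
\end{equation}
These monomials are pairwise distinct, by uniqueness of expansions in base $q$. Writing the $x_i$ in the basis $(g_l)$ shows that one of the coefficients is nonzero. Thus $\Delta\neq0$.

For $u\neq0$ in $\KK^{\mu+j}$, the linear form $\ell_u=\langle c,u\rangle$ is nonzero, since $\Cc$ is nondegenerate. We first show that $\Cc(\KK u)$ has a frame if $\ell_u$ does not divide $\Delta$. Choose the basis so that $g_1,\dots,g_{k-1}$ generate $\Cc(\KK u)$. Then $\ell_u$ is a multiple of $z_k$. By \eqref{expansion}, there are $y_1,\dots,y_{\mu-1}\in\Cc(\KK u)$ such that the $a_i$ and the $\sigma^i(y_i)$ together form a basis of $\LL^{\mu+j}$. All the $\sigma^i(y_i)$ are orthogonal to $u$, so some $a_i$ is not. Hence the span of the $a_i$ meets $\Cc(\KK u)$ in dimension $j$. A basis of this intersection and the $y_i$ form a $(j-1,\mu)$-frame of $\Cc(\KK u)$.

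It remains to count the lines $\KK u$ such that $\ell_u$ divides $\Delta$. Let $\ell$ be a linear factor of $\Delta$, of multiplicity $\nu\geq1$. Let $w$ be the dimension of the $\KK$-space $W=\{u\in\KK^{\mu+j}\mid\ell_u\in\LL\ell\}$. We claim that
\begin{equation}\label{multiplicity}
[w]\leq(1+1/q)\,\nu .
\end{equation}
This is clear if $w\leq1$. If $w\geq2$, choose coordinates such that the first $w$ basis vectors generate $W$. The restriction of $\Cc$ to the first $w$ coordinates then has dimension one. In the first $w$ columns of our matrix, the rows $a_0,\dots,a_j$ therefore have rank at most one, and the entries of the row $c^{(i)}$ are divisible by $\ell^{q^i}$. A nonzero $w\times w$ minor on these columns must use at least $w-1$ of the rows $c^{(i)}$. So it is divisible by $\ell^{\,q+\dots+q^{w-1}}$. The Laplace expansion along these columns gives $\nu\geq[w]-1\geq q$, and \eqref{multiplicity} follows.

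The space $W$ contains $[w]$ lines. Summing \eqref{multiplicity} over the pairwise non-proportional linear factors of $\Delta$, we find at most $(1+1/q)\deg\Delta=(q+1)[\mu-1]$ lines in all.
\end{proof}

\begin{proposition}\label{count}
Let $\Cc\subset\LL^{\mu+j}$ have a $(j,\mu)$-frame. There are at least $\Pi_j(\mu)$ subspaces $U\subset\KK^{\mu+j}$ of dimension $j$ such that $\Cc(U)$ has codimension $j$ in $\Cc$ and support $U^\perp$.
\end{proposition}

\begin{proof}
We use induction on $j$. For $j=0$, the statement says that $\Cc$ is nondegenerate. Let $j\geq1$, and let $\KK u$ be a line such that $\Cc'=\Cc(\KK u)$ has a $(j-1,\mu)$-frame. The subcode $\Cc'$ has codimension one in $\Cc$. Take $u$ as the last basis vector. For $U'\subset\KK^{\mu+j-1}$ we have $\Cc(U'\oplus\KK u)=\Cc'(U')$. By induction, $u$ lies in at least $\Pi_{j-1}(\mu)$ subspaces $U$ with the required property.

Each $U$ contains $[j]$ lines. By Lemma \ref{shortening}, the number of suitable $U$ is at least
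\[
\Pi_{j-1}(\mu)\,\frac{[\mu+j]-(q+1)[\mu-1]}{[j]}=\Pi_{j-1}(\mu)\,\frac{q^{\mu+j}-q^\mu-q^{\mu-1}+q}{q^j-1}=\Pi_j(\mu).\qedhere
\]
\end{proof}

Putting the two steps together gives the main theorem.

\begin{theorem}\label{main}
Let $\Cc$ be any $[n,k]$ code over $\FF_{q^m}$, let $1\leq j<k$, and put $\mu=\mu_j(\Cc)$. The largest weight of a minimal subcode of codimension $j$ is $\mu$. Moreover, if $e\mid m$ satisfies $e(n_e-j)=\mu$, then
\[
\frac13\,q^{j\mu}<\Pi_j(\mu)\leq N_{j,\mu}(\Cc)\leq N_j(\Cc)\leq\qb{n_e}{j}_{q^e}<\frac72\,q^{j\mu}.
\]
\end{theorem}

\begin{proof}
By Proposition \ref{upper} and Lemma \ref{constants}, it suffices to prove that $N_{j,\mu}(\Cc)\geq\Pi_j(\mu)$.

Rado's theorem \cite{Rado} states that one can choose linearly independent vectors $v_a\in V_a$ in a finite family of subspaces $(V_a)$, provided that any $p$ members of the family span a space of dimension at least $p$, for every $p$. Consider the family made of $j+1$ copies of $\Cc$ and of $\sigma(\Cc),\dots,\sigma^{\mu-1}(\Cc)$. A subfamily whose set of exponents is $I$ has at most $\#I+j$ members. So Lemma \ref{kneser} gives Rado's condition. We obtain codewords $a_0,\dots,a_j,x_1,\dots,x_{\mu-1}$ such that the $\mu+j$ vectors $a_i$ and $\sigma^i(x_i)$ are linearly independent.

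Choose $\mu+j$ coordinates on which these vectors remain independent, and let $\pi$ be the projection onto them. Then $\Cc'=\pi(\Cc)$ has a $(j,\mu)$-frame. Let $U$ be one of the subspaces given by Proposition \ref{count} for $\Cc'$, and regard it as a subspace of $\KK^n$ by adding zero coordinates. The subcode $\Cc(U)$ is the preimage of $\Cc'(U)$ under the surjection $\pi:\Cc\to\Cc'$. So it has codimension $j$, and it is minimal by Lemma \ref{dictionary}. Its weight is at least $\wt(\Cc'(U))=\mu$, hence equal to $\mu$ by Proposition \ref{upper}. Finally, $\Cc(U)$ determines $U$, which is the orthogonal in $\KK^{\mu+j}$ of the support of $\pi(\Cc(U))$.
\end{proof}

\begin{remark}
Theorem \ref{main} contains a Sylvester--Gallai theorem for linear sets. Suppose that $\dim_\KK S=n$, and call a spanned subspace $P$ \emph{ordinary} if $\dim_\KK(S\cap P)=\dim_\LL P$. For $1\leq j<k$, an ordinary subspace of dimension $j$ exists if and only if $e(n_e-j)\geq n-j$ for all $e\mid m$. If there is one, then there are more than $\frac2{21}\qb{n}{j}_q$.
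\end{remark}

\begin{example}
Let $q=2$, $m=4$ and $\omega\in\FF_4\setminus\FF_2$. The $[3,2]$ code $\Cc$ orthogonal to $(\omega,\omega^2,1)$ is studied in \cite[Section 3]{Molina}. Here $(n_1,n_2,n_4)=(3,2,2)$, so $\mu_1=2$. With $e=2$, the theorem gives $4\leq N_{1,2}(\Cc)\leq N_1(\Cc)\leq5$. The values $A_1^1(\Cc)=1$ and $A_2^1(\Cc)=4$ found there show that both bounds are attained.
\end{example}

\begin{example}
The relevant field may vary with $j$. For $m=4$ and $S=\FF_{q^4}^2\times\FF_{q^2}^2\times\FF_q^2$, we have $(n_1,n_2,n_4)=(14,8,6)$ and $(\mu_1,\dots,\mu_5)=(13,12,10,8,4)$. For $j=1,3,5$, the minimum is reached only at $e=1,2,4$ respectively.
\end{example}

\begin{example}
The upper bound $\qb{n_e}{j}_{q^e}$ is attained by the MRD codes with $n\leq m$, for $e=1$. To test the lower bound, let $m\geq2$ and
\[
R=\{(x,x^q+a)\mid x\in\LL,\ a\in\KK\}\subset\LL^2.
\]
This space has dimension $m+1$ over $\KK$, and its hyperplane $a=0$ meets each $\LL$-line in dimension at most one. So each of the $q^m+1$ lines meets $R$ in dimension one or two. Counting vectors, exactly $q^m+1-[m-1]=\Pi_1(m)$ lines meet it in dimension one.

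Now take $S=R\times\KK^{j-1}\subset\LL^{j+1}$, so that $n=m+j$. An ordinary hyperplane must meet $\LL^2\times0$ in one of these $\Pi_1(m)$ lines. Conversely, let $P$ be a hyperplane meeting $\LL^2\times0$ in such a line. Its equation maps $R$ onto $\LL$, so $S\cap P$ has dimension $j$ and projects onto $\KK^{j-1}$. Hence $P$ is ordinary. We get $\mu_j=m$ and
\[
N_{j,m}(\Cc)=q^{(j-1)m}\,\Pi_1(m).
\]
The bound $\Pi_j(\mu)$ is thus attained for $j=1$. For all $j$ it is optimal up to a factor $1+O(q^{-3})$, uniformly in $j$ and $\mu$. We do not know the best bound for $j\geq2$.
\end{example}

\section{Comparison with the generalized rank weight distribution of MRD codes}\label{S4}

\begin{lemma}\label{fullsupport}
Let $\Dc$ be a nonzero code of weight $w\leq m$, and let $1\leq r\leq\dim\Dc$. More than a fraction $1-q^{w-m}$ of the $r$-dimensional subcodes of $\Dc$ have the same support as $\Dc$. In particular, $\Dc$ contains a word of weight $w$.
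\end{lemma}

\begin{proof}
For each of the $[w]<q^w$ hyperplanes of $\Rsupp(\Dc)$, the words supported in it form a proper subspace of $\Dc$. A proper subspace contains at most a fraction $q^{-m}$ of the $r$-dimensional subspaces.
\end{proof}

\begin{theorem}\label{comparison}
Let $n\leq m$, let $\Cc$ be an $[n,k]$ code and let $\Mc$ be an $[n,k]$ MRD code. If $1\leq j<k$ and $\mu_j(\Cc)=n-j$, then
\[
A^r_{n-j}(\Cc)\geq\frac1{21}A^r_{n-j}(\Mc)\qquad\text{for all }r\geq1.
\]
In particular, if $m$ is prime and $\Cc$ is nondegenerate, then $A^r_w(\Cc)\geq\frac1{21}A^r_w(\Mc)$ for all $r\geq1$ and all $w<n$.
\end{theorem}

\begin{proof}
By \cite[Propositions 4.4 and 5.1]{Molina},
\[
A^r_{n-j}(\Mc)\leq\sum_{w}\qb{n-w}{j}_qA^r_w(\Mc)=\qb{n}{j}_q\qb{k-j}{r}_{q^m}.
\]
So we may assume $r\leq k-j$. By Theorem \ref{main} and Lemma \ref{constants}, $\Cc$ has more than $\frac2{21}\qb{n}{j}_q$ minimal subcodes of dimension $k-j$ and weight $n-j$. By minimality, their supports are distinct. As $n-j<m$, Lemma \ref{fullsupport} shows that each contains at least $\frac12\qb{k-j}{r}_{q^m}$ subcodes of dimension $r$ with the same support. This proves the first inequality.

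If $m$ is prime and $\Cc$ is nondegenerate, then $\mu_j(\Cc)=\min(n-j,m(k-j))=n-j$ for $1\leq j<k$. This covers $n-k<w<n$. For $w\leq n-k$ we have $A_w^r(\Mc)=0$.
\end{proof}

\begin{remark}
Some condition on the subfields is needed. An expansion with $e\geq2$ has no subcode of weight $n-1$, while $A^1_{n-1}(\Mc)>0$ if $k\geq2$.
\end{remark}

\section{On the codes whose minimal subcodes have constant weight}\label{S5}

In an MRD code with $n\leq m$, every minimal subcode of codimension $j$ has weight $n-j$. We now determine when the weight is constant for a single value of $j$.

\begin{theorem}\label{constant}
Let $\Cc$ be a nondegenerate $[n,k]$ code and let $1\leq j<k$. The following are equivalent.
\begin{enumerate}
\item All the minimal subcodes of codimension $j$ have the same weight.
\item There is $e\mid m$ such that $S=S_e$, and any $j+1$ vectors of $S$ that are independent over $\FF_{q^e}$ are independent over $\LL$.
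\end{enumerate}
In this case, $\dim_\KK(S\cap P)=e\dim_\LL P$ for every spanned subspace $P$ of dimension at most $j$.
\end{theorem}

\begin{proof}
Assume (2), and let $P$ be spanned of dimension $i\leq j$. The space $S\cap P$ has dimension at least $i$ over $\FF_{q^e}$. If it contained $i+1$ independent vectors over $\FF_{q^e}$, we could extend them to $j+1$ such vectors in $S$, since $n_e\geq k>j$. These would be dependent over $\LL$. This proves the last assertion, and (1) follows from Lemma \ref{dictionary}.

Assume (1). By Theorem \ref{main}, the common weight is $\mu=e(n_e-j)$ for some $e\mid m$. Put $\EE=\FF_{q^e}$. For every spanned $P$ of dimension $j$, both inequalities in \eqref{chain} are equalities. This means that
\begin{equation}\label{equalities}
S+(S_e\cap P)=S_e\qquad\text{and}\qquad\dim_\EE(S_e\cap P)=j.
\end{equation}

Suppose that $S\neq S_e$. Then a nonzero $\KK$-linear form on $S_e$ vanishes on $S$. Write it as $\Tr_{\EE/\KK}\circ f$, where $f:S_e\to\EE$ is $\EE$-linear. As $f(S)$ lies in the kernel of the trace, $T=S\cap\ker f$ has codimension at most $e-1$ in $S$. There are two cases.
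\begin{itemize}
\item The space $T$ contains $j$ vectors that are independent over $\LL$. Let $P$ be their $\LL$-span. By \eqref{equalities}, they generate $S_e\cap P$ over $\EE$, so $f$ vanishes on this space. Then $\Tr_{\EE/\KK}\circ f$ vanishes on $S+(S_e\cap P)=S_e$, a contradiction.
\item Otherwise, $T$ lies in a spanned subspace $P$ of dimension $j$. Then $\mu=\dim_\KK S/(S\cap P)\leq e-1$, which contradicts $\mu=e(n_e-j)\geq e$.
\end{itemize}
So $S=S_e$. Finally, $j+1$ vectors of $S$ that are dependent over $\LL$ lie in a spanned subspace of dimension $j$. By \eqref{equalities}, they are dependent over $\EE$.
\end{proof}

The first consequence is a converse to the computation of the MRD distribution. For $k=2$, it is proved in \cite[Theorem 6.4]{DDPZ} when $q\geq m$ or $n=m$.

\begin{corollary}\label{kweights}
Let $\Cc$ be a nondegenerate $[n,k]$ code with $n\leq m$ and $k\geq2$. Its codewords have at least $k$ distinct nonzero weights. They have exactly $k$ if and only if $\Cc$ is an expansion of an MRD code for $\LL/\FF_{q^e}$, for some $e\mid m$.
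\end{corollary}

\begin{proof}
Every spanned hyperplane is the last term of a chain $0=P_0\subset\dots\subset P_{k-1}$ of spanned subspaces with $\dim P_i=i$. The spaces $S\cap P_i$ increase strictly, so the $k$ positive numbers $\wt(\Dc_{P_i})$ decrease strictly. By Lemma \ref{fullsupport}, they are weights of codewords.

If there are only $k$ nonzero weights, then $\wt(\Dc_{P_{k-1}})$ is the smallest one, whichever the hyperplane. Theorem \ref{constant} with $j=k-1$ shows that $S=S_e$ for some $e$, and that every hyperplane meets $S$ in dimension at most $k-1$ over $\FF_{q^e}$. So $\Cc$ is an expansion of an $[n/e,k]$ code of minimum distance $n/e-k+1$. Conversely, the nonzero weights of such an expansion are among $n,n-e,\dots,n-(k-1)e$.
\end{proof}

A \emph{$t$-design} is a nonempty set of $s$-dimensional subspaces of $\KK^n$, called blocks, such that every $t$-dimensional subspace lies in the same number $\lambda$ of blocks. If $\lambda=1$ and $1\leq t<s<n$, it is a \emph{$q$-Steiner system} $S_q(t,s,n)$, and $t$ is its strength. In the Hamming metric, the binary Hamming codes and the ternary Golay codes hold $(d-1)$-designs on their words of minimum weight $d$. The next result shows that they have no $\LL$-linear analogue.

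\begin{corollary}\label{designs}
Let $\Cc$ be an $[n,k]$ code of minimum distance $d\geq3$. If the supports of its words of weight $d$ form a $(d-1)$-design, then $d=n-k+1$ and every $d$-dimensional subspace is a block.
\end{corollary}

\begin{proof}
Here let $S\subset\LL^{n-k}$ be the space attached to $\Cc^\perp$. Its generator matrix identifies $S$ with $\KK^n$. Any $d-1$ or fewer vectors of $S$ that are independent over $\KK$ are independent over $\LL$. The blocks are the $d$-dimensional subspaces of $S$ whose $\LL$-span has dimension $d-1$. A $(d-1)$-dimensional subspace of $S$ with $\LL$-span $P$ therefore lies in $[\dim_\KK(S\cap P)-d+1]$ blocks. So $\dim_\KK(S\cap P)$ is constant, and larger than $d-1$, on the spanned subspaces of dimension $d-1$.

If $d-1<n-k$, Theorem \ref{constant} applied to $\Cc^\perp$ gives $S=S_e$ with $e\geq2$. Then $S$ contains two vectors that are independent over $\KK$ and dependent over $\LL$, which contradicts $d\geq3$. Hence $d-1=n-k$, and all the $d$-dimensional subspaces are blocks.
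\end{proof}

A system $S_q(t,s,n)$ defines a $q$-matroid of rank $t+1$, see \cite{BCIJS}. Its flats of rank $i<t$ are the subspaces of dimension $i$, and its flats of rank $t$ are the blocks.

\begin{corollary}\label{steiner}
The $q$-matroid of a $q$-Steiner system $S_q(t,s,n)$ is representable over some $\FF_{q^m}$ if and only if $t=1$ and the blocks form a Desarguesian spread.
\end{corollary}

\begin{proof}
A representing code satisfies the first condition of Theorem \ref{constant} with $j=t$. So $S=S_e$ and $s=et$, whence $e\geq2$. The flats of rank one have dimension $e$, which forces $t=1$. The blocks are then the $\FF_{q^e}$-lines of $S$, and they form a Desarguesian spread. Conversely, this spread is represented by an expansion of an $[n/s,2]$ MRD code for $\FF_{q^n}/\FF_{q^s}$.
\end{proof}

\section{On the Assmus--Mattson condition}\label{S6}

Let $\Cc$ be an $[n,k]$ code with $0<k<n$. Let $\delta$ be the minimum distance of $\Cc^\perp$, and let $1\leq t<\delta$. The \emph{Assmus--Mattson condition} of strength $t$ is
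\begin{equation}\label{AM}
\text{the codewords of $\Cc$ have at most $\delta-t$ distinct weights in }\{1,\dots,n-t\}.\tag{$\mathrm{AM}_t$}
\end{equation}
Using the MacWilliams identities, Byrne and Ravagnani proved that the supports of the minimum weight words of $\Cc$, and those of $\Cc^\perp$, then form $t$-designs \cite[Corollary 27]{BR}. They proposed this as a way to construct new subspace designs. We determine all the codes concerned. For $n>m$ we need one more lemma.

\begin{lemma}\label{long}
If $n>m$ and $0\leq i\leq\delta-2$, then $\Cc$ contains a word of weight $m-i$.
\end{lemma}

\begin{proof}
Note that $\delta\leq m$. Let $p<\delta$, and let $\beta_1,\dots,\beta_p\in\LL$ be independent over $\KK$. Applying the trace to each coordinate, consider the map
\[
\Cc\longrightarrow(\KK^n)^p,\qquad c\longmapsto\bigl(\Tr_{\LL/\KK}(\beta_ac)\bigr)_a .
\]
It is onto. Otherwise there would be $u_a\in\KK^n$, not all zero, with $\Tr_{\LL/\KK}\langle c,\sum_a\beta_au_a\rangle=0$ for all $c\in\Cc$. As $\Cc$ is $\LL$-linear, $\sum_a\beta_au_a$ would be a nonzero word of $\Cc^\perp$ of weight at most $p$.

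For a codeword $c$, the $\beta\in\LL$ such that $\Tr_{\LL/\KK}(\beta c)=0$ form a space of dimension $X=m-\wt(c)$. By double counting, the average of $\qb{X}{p}_q$ over $\Cc$ is $\qb{m}{p}_qq^{-np}$. Suppose that $X$ never equals $i$. Since $[i+1]\qb{X}{i+1}_q=[X-i]\qb{X}{i}_q$ for $X\geq i$, we have $\qb{X}{i}_q\leq[i+1]\qb{X}{i+1}_q$ for every codeword. Taking averages gives $q^n\leq[m-i]<q^m$, a contradiction.
\end{proof}

\begin{theorem}\label{AMlinear}
Let $\Cc$ be an $[n,k]$ code over $\FF_{q^m}$ with $0<k<n$, and let $1\leq t<\delta$. Then \eqref{AM} holds if and only if we are in one of the following cases:
\begin{enumerate}
\item $n\leq m$ and $\Cc$ is MRD;
\item $n\leq m$, $t=1$, $k=2$, and $\Cc$ is an expansion of an MRD code for $\LL/\FF_{q^e}$ with $e\geq2$;
\item $n>m$, $t=1$ and $\Cc$ is MRD.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume \eqref{AM}. As $\delta\geq2$, the code is nondegenerate.

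Suppose first that $n\leq m$. The code has at most $(\delta-t)+t=\delta$ nonzero weights, and $\delta\leq k+1$. If $\delta=k+1$, then $\Cc^\perp$ and $\Cc$ are MRD. Otherwise $\Cc$ is not MRD and $k\geq\delta\geq2$. By Corollary \ref{kweights}, $k=\delta$ and $\Cc$ is an expansion of an MRD code, with $e\geq2$. Then $S$ contains two vectors that are independent over $\KK$ and dependent over $\LL$. So $\delta=2$, which gives $k=2$ and $t=1$.

Suppose now that $n>m$. By Lemma \ref{long}, the $\delta-t$ integers $m-\delta+2,\dots,m+1-t$ are weights, and they lie in $\{1,\dots,n-t\}$. There is no other weight in this range, so $\Cc$ has minimum distance $m-\delta+2$. The bound \eqref{singleton} gives $km\leq n(\delta-1)$ for $\Cc$, and $km\geq n(\delta-1)$ for $\Cc^\perp$. Thus $km=n(\delta-1)$ and $\Cc$ is MRD. If $t\geq2$, then $m+2-t$ is also a weight. It must exceed $n-t$, so $n=m+1$. Then $m$ divides $\delta-1$, which is impossible since $1\leq\delta-1<m$.

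Conversely, in the first case $\delta=k+1$ and the nonzero weights are at least $n-k+1$. In the second case, $n-e$ is the only nonzero weight below $n$. In the third case $\Cc^\perp$ is MRD too, so the nonzero weights lie in $\{m-\delta+2,\dots,m\}$. In each case \eqref{AM} holds.
\end{proof}

For $t\geq2$, the designs obtained in this way from $\LL$-linear codes therefore consist of all the subspaces of a given dimension. We finish by showing that linearity over $\LL$ is essential.

A \emph{matrix code} is a $\KK$-space of $m\times n$ matrices, regarded as maps $\KK^n\to\KK^m$. The weight of a word is its rank, and its support is the orthogonal of its kernel. The dual is taken for the form $\Tr(MN^\top)$, and \eqref{AM} keeps its meaning. The dual distance exceeds $t$ if and only if the code restricts onto $\operatorname{Hom}_\KK(T,\KK^m)$ for every $t$-dimensional $T\subset\KK^n$. Indeed, the linear forms on this space are given by the matrices with row space in $T$.

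\begin{theorem}\label{AMmatrix}
Let $1\leq t<s<n$. A $q$-Steiner system $S_q(t,s,n)$ exists if and only if, for some $m\geq n$, there is a matrix code of dimension $tm+1$ and dual distance $t+1$ whose nonzero ranks lie in
\[
\{n-s\}\cup\{n-t+1,\dots,n\}.
\]
Such a code satisfies \eqref{AM}, and the kernels of its words of rank $n-s$ form an $S_q(t,s,n)$. Every $S_q(t,s,n)$ arises in this way.
\end{theorem}

\begin{proof}
Such a code has at most one weight in $\{1,\dots,n-t\}$, so it satisfies \eqref{AM}. The words vanishing on a $t$-dimensional space $T$ form a line, and the nonzero ones have rank $n-s$. So $T$ lies in exactly one of the kernels of dimension $s$.

Conversely, take an $S_q(t,s,n)$ with $N$ blocks. Choose $h\geq n$ with $q^h>N\qb{n}{t}_q$, and put $\EE=\FF_{q^h}$. Let $\Gc\subset\EE^n$ be an $[n,t]$ MRD code, whose words we regard as $\KK$-linear maps $\KK^n\to\EE$. For every $T$ of dimension $t$, the restriction $\Gc\to\operatorname{Hom}_\KK(T,\EE)$ is injective, hence bijective.

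For each block $B$, choose a $\KK$-linear map $\gamma_B:\KK^n\to\EE$ with kernel $B$. Then $\gamma_B\notin\Gc$. Let $g_{B,T}$ be the word of $\Gc$ that agrees with $\gamma_B$ on $T$. It is zero if and only if $T\subset B$. Fewer than $q^h$ hyperplanes cannot cover an $\EE$-vector space, so there is an $\EE$-linear form $\varphi\neq0$ on $\Gc$ that vanishes at none of the nonzero $g_{B,T}$.

Put $m=hN$, and let $\Mc$ be the set of the maps
\[
(a_B\gamma_B-g_B)_B:\KK^n\longrightarrow\EE^N\cong\KK^m\qquad(a_B\in\EE,\ g_B\in\Gc)
\]
such that $\sum_Ba_B\in\KK$ and $\varphi(g_B)$ does not depend on $B$. A word determines the $a_B$ and the $g_B$, so
\[
\dim_\KK\Mc=hN(t+1)-(h-1)-h(N-1)=tm+1.
\]

Let $T$ have dimension $t$, and let $B_0$ be the block containing it. If a word of $\Mc$ vanishes on $T$, then $g_B=a_Bg_{B,T}$ for all $B$. In particular $g_{B_0}=0$, so $a_B\varphi(g_{B,T})=\varphi(g_B)=0$ for all $B$. It follows that $a_B=0$ and $g_B=0$ for $B\neq B_0$, and that $a_{B_0}\in\KK$. The words vanishing on $T$ are thus the $\KK$-multiples of the word with $\gamma_{B_0}$ in position $B_0$ and zero elsewhere.

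Consequently, the nonzero words of rank at most $n-t$ have rank $n-s$, and their kernels are exactly the blocks. Also, the restriction of $\Mc$ to $T$ has dimension $tm$, so the dual distance exceeds $t$. It equals $t+1$ because $tm+1<(t+1)m$.
\end{proof}

\begin{remark}
In these codes, each support of minimum weight carries exactly $q-1$ words. This is the invariance property used for matrix codes in \cite[Theorem 18]{BR}, at the minimum weight; we do not claim it for the dual code. Keevash, Sah and Sawhney \cite{KSS} proved that, for fixed $q$ and $t<s$, a system $S_q(t,s,n)$ exists for all large $n$ satisfying the necessary divisibility conditions. So, for every $q$ and every $t$, there are matrix codes that satisfy \eqref{AM} and hold nontrivial $t$-designs.
\end{remark}

\begin{example}
The existence of a $q$-analogue $S_q(2,3,7)$ of the Fano plane is equivalent to that of a space of $m\times7$ matrices, for some $m\geq7$, of dimension $2m+1$ and dual distance $3$, with nonzero ranks in $\{4,6,7\}$. By Corollary \ref{designs}, the blocks of such a system cannot be the supports of the minimum weight words of an $\LL$-linear code.
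\end{example}

\begin{thebibliography}{99}

\bibitem{AS} S. Adriaensen and P. Santonastaso, \emph{On the minimum size of linear sets}, arXiv:2301.13001.

\bibitem{ABNR} G. N. Alfarano, M. Borello, A. Neri and A. Ravagnani, \emph{Linear cutting blocking sets and minimal codes in the rank metric}, arXiv:2106.12465.

\bibitem{BCIJS} E. Byrne, M. Ceria, S. Ionica, R. Jurrius and E. Sa\c{c}{\i}kara, \emph{Constructions of new matroids and designs over $\FF_q$}, Des. Codes Cryptogr. \textbf{91} (2023).

\bibitem{BR} E. Byrne and A. Ravagnani, \emph{An Assmus--Mattson theorem for rank metric codes}, arXiv:1806.00448.

\bibitem{CMP} B. Csajb\'ok, G. Marino and V. Pepe, \emph{On the maximum field of linearity of linear sets}, arXiv:2306.07488.

\bibitem{DDPZ} J. De Beule, L. Demuys, O. Polverino and F. Zullo, \emph{Few-weight linear sets and divisibility of rank-metric codes}, arXiv:2611.08044.

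\bibitem{DV} J. De Beule and G. Van de Voorde, \emph{The minimum size of a linear set}, J. Combin. Theory Ser. A \textbf{164} (2019), 109--124.

\bibitem{CKKW} R. dela Cruz, M. Kiermaier, S. Kurz and A. Wassermann, \emph{On the minimum number of minimal codewords}, arXiv:1912.09804.

\bibitem{Delsarte} P. Delsarte, \emph{Bilinear forms over a finite field, with applications to coding theory}, J. Combin. Theory Ser. A \textbf{25} (1978), 226--241.

\bibitem{Gabidulin} E. M. Gabidulin, \emph{Theory of codes with maximum rank distance}, Problems Inform. Transmission \textbf{21} (1985), 1--12.

\bibitem{GJV} V. Gandikota, V. Jha and S. Venkitesh, \emph{On the NP-hardness of rank-metric minimum distance and syndrome decoding, at every rate}, arXiv:2610.40825.

\bibitem{GLJ} H. Gluesing-Luerssen and B. Jany, \emph{Polynomial invariants of $q$-matroids and rank-metric codes}, arXiv:2509.21618.

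\bibitem{HLX} X.-D. Hou, K. H. Leung and Q. Xiang, \emph{A generalization of an addition theorem of Kneser}, J. Number Theory \textbf{97} (2002), 1--9.

\bibitem{IKS} K. Imamura, S. Kawabuchi and K. Shiromoto, \emph{Higher rank-support weights and $(q,m)$-polymatroids}, arXiv:2605.23284.

\bibitem{KSS} P. Keevash, A. Sah and M. Sawhney, \emph{The existence of subspace designs}, arXiv:2212.00870.

\bibitem{Lovasz} L. Lov\'asz, \emph{Flats in matroids and geometric graphs}, in Combinatorial Surveys, Academic Press, 1977, 45--86.

\bibitem{Molina} J. Molina, \emph{MacWilliams identities for the generalized rank weights}, arXiv preprint, February 2026.

\bibitem{NPH} A. Neri, S. Puchinger and A.-L. Horlemann-Trautmann, \emph{Equivalence and characterizations of linear rank-metric codes based on invariants}, Linear Algebra Appl. \textbf{603} (2020), 418--469.

\bibitem{Rado} R. Rado, \emph{A theorem on independence relations}, Quart. J. Math. Oxford \textbf{13} (1942), 83--89.

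\bibitem{SV} K.-O. St\"ohr and J. F. Voloch, \emph{Weierstrass points and curves over finite fields}, Proc. London Math. Soc. \textbf{52} (1986), 1--19.

\end{thebibliography}

\end{document}
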